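# Parameter choice by minimization schemes without strong concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauer and Mathé proved an oracle inequality for parameter choices that minimize a data-driven functional. They require the functional to concentrate fast enough to outweigh the growth of the error. We extend their theorem to a wider class of minimization schemes and, for solutions with regular bias, remove this requirement from the noise. As a result, a tuning-free modification of quasi-optimality is order optimal in mean square under arbitrarily correlated noise, including cases where quasi-optimality itself has infinite mean error. In the Bayesian setting we determine the critical moment exactly: below it an explicit minimization scheme obeys an oracle inequality, and above it no estimator does.

*Key words and phrases.* Inverse problems, heuristic parameter choice, oracle inequalities, correlated noise.

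## 1. Introduction

An ill-posed equation
$$Ax=y \tag{1}$$
is usually solved from noisy data $y^\delta$ by computing a sequence of regularized solutions $x_n^\delta$ and selecting one of them. If neither the size nor the structure of the noise is known, the selection must rest on the data alone. By Bakushinskii's veto [1], such a rule can succeed only under restrictions on the solution and the noise.

Bauer and Mathé [3, Thm. 1] gave general conditions under which the minimizer $n_*$ of a functional $f$ is order optimal in mean square. Their decisive hypothesis is that the probability of an unusually small value $f(n)$ decays faster than the error of $x_n^\delta$ grows. For the quasi-optimality criterion, suppose that $f(n)$ falls below $\varepsilon$ times its root mean square with probability of order $\varepsilon^\rho$. Then [3] needs $\rho>4$, and the analysis of independent Gaussian coefficients by Bauer and Reiß [4] needs at least $\rho>2$. Gaussian noise with unknown correlations guarantees only $\rho=1$, and the mean error of $x^\delta_{n_*}$ can then be infinite.

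We show that other minimization schemes pass this barrier, and we find how far any method can go. Section 2 describes the schemes. Section 3 proves the main theorem, which contains [3, Thm. 1]. Section 4 treats the statistical setting, where every $\rho>0$ suffices and no independence is needed, and compares the results with earlier work. Section 5 gives matching upper and lower bounds in the Bayesian setting.

## 2. Setting and minimization schemes

**2.1. The model.** Let $A:\mathcal X\to\mathcal Y$ act between separable Hilbert spaces, and let $y^\delta=Ax+\delta\xi$. Measurable reconstructions $R_n$, $n\ge1$, give the candidates $x_n^\delta=R_n(y^\delta)$ and their noise-free versions $x_n=R_n(Ax)$. Linearity of the $R_n$ is assumed only where stated.

**Example 1** (Spectral cut-off). Let $Au_k=t_kv_k$ be a singular value decomposition with $t_k>0$ nonincreasing, and let $0=l(0)<l(1)<\dots$. Put
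$$x_n^\delta=\sum_{k\le l(n)}t_k^{-1}\langle y^\delta,v_k\rangle u_k .$$
For $n\geq0$, *block $n$* is the span of the $u_k$ with $l(n)<k\le l(n+1)$. We denote its first two basis vectors by $u_n',u_n''$.

**2.2. The setting.** As in [3], $x$ and $\xi$ are independent, and their laws may be point masses. The law of $\xi$ may be cylindrical, provided the $x_n^\delta$ are random elements of $\mathcal X$. In the *statistical* setting $x$ is deterministic. In the *Bayesian* setting both are random.

Write $|Z|_p=(\mathbb E\|Z\|^p)^{1/p}$ and
$$e(n)=\|x-x_n^\delta\|,\qquad b(n)=\|x-x_n\|,\qquad s(n)=\|x_n^\delta-x_n\|,\qquad s^*(n)=\max_{k\le n}s(k),$$
$$\Delta(i,n)=\|x_n^\delta-x_i^\delta\|,\qquad h(n)=\Delta(n,n+1),\qquad d(n)=\|(x_{n+1}^\delta-x_{n+1})-(x_n^\delta-x_n)\|.$$
Thus $h$ is the quasi-optimality functional. The root mean squares of $e,b,s,d$, and of a functional $f\geq0$ computed from the data, are denoted by $E,B,S,D,F$. For linear $R_n$ and centered noise,
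$$E(n)^2=B(n)^2+S(n)^2. \tag{2}$$
Constants $C$ depend only on the constants in the hypotheses. All bounds are therefore uniform in $\delta$ and over the admissible laws.

**2.3. Parameter choice.** A *comparison* is a relation, computed measurably from the data, such that for $i\ne n$ exactly one of $n\succ i$ ("$n$ beats $i$") and $i\succ n$ holds. Following Birgé's construction of T-estimators [5], put
$$T(n)=\sup\{\Delta(k,n):k\succ n\},\qquad \hat n=\min\{n:T(n)\le2\inf_kT(k)\}, \tag{3}$$
with $\sup\emptyset=0$. The factor 2 only allows for an infimum that is not attained.

**Example 2** (Minimization with a distance limit). Fix $\Lambda:\mathbb N\to(0,\infty]$ with $\Lambda(k)\to\infty$. For $i<n$ let
$$n\succ i\quad\Longleftrightarrow\quad f(n)<f(i)\ \text{ and }\ \Delta(i,n)\le\Lambda(n-i)\,h(i), \tag{4}$$
where $\infty\cdot0=\infty$.

If $\Lambda\equiv\infty$, the first minimizer $n_*$ of $f$ beats every other index. Then $\inf T=0$ and $x_{\hat n}^\delta=x_{n_*}^\delta$, which is the scheme of [3].

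Our main choice is $\Lambda(k)=k$. A smaller value of $f$ at a later index then counts only if the average displacement per step, starting from $i$, is at most the first step.

## 3. Main result

Throughout this section $\hat n$ is defined by (3) and (4), and constants may depend on $\Lambda$.

**3.1. Assumptions.** Let $F$ be finite and positive, with a minimizer $n_\#$ such that $0<E(n_\#)<\infty$. Fix $c,r_-,r_+>0$, an integer $\bar n\ge1$, and $\alpha,\beta>1$ with $1/\alpha+1/\beta=1$. Put
$$\mu_n=\sqrt{F(n)F(n_\#)},\qquad \pi_n=\big(F(n_\#)/F(n)\big)^{r_\pm},$$
where the sign is that of $n-n_\#$.

**Assumption 3.1** (concentration of $f$). We have $\sum_{n>n_\#}\pi_n<\infty$, and for $|n-n_\#|>\bar n$,
$$\mathbb P\{f(n_\#)>\mu_n\}+\mathbb P\{f(n)\le\mu_n\}\le c\,\pi_n .$$

**Assumption 3.2** (moments of the error). We have $|e(n)|_{2\alpha}\le cE(n)$ for all $n$, and $E(n)\le cE(n_\#)$ for $|n-n_\#|\le\bar n$.

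**Assumption 3.3** (truncated decay rate). We have
$$\sum_{|n-n_\#|>\bar n}W(n)^2\pi_n^{1/\beta}\le c,\qquad 
W(n)=\begin{cases}E(n)/E(n_\#),&n<n_\#,\\ \min\{E(n)/E(n_\#),\ \Lambda(n-n_\#)\},&n>n_\#.\end{cases}$$

The last assumption is needed only when a distance limit is imposed.

**Assumption 3.4** (regular bias). There are $w_2>1$ and $\omega\in(0,1]$ such that almost surely, for all $n$,
$$0<b(n+1)\le b(n)\le w_2b(n+1),\qquad \|x_{n+1}-x_n\|\ge\omega b(n). \tag{5}$$
Moreover, $|b(n_\#)+s^*(n_\#)|_2\le cE(n_\#)$.

**3.2. Statement of the main result.** We need two pathwise lemmas. The inequality in the first is the basic property of T-estimators [5].

**Lemma 3.1.** *For any comparison, if $\hat n$ exists, then*
$$e(\hat n)\le e(m)+2T(m)\quad\text{for every }m. \tag{6}$$
*The index $\hat n$ exists if two indices $i,j$ with $\Delta(i,j)>0$ are each beaten only finitely often. For the comparison (4), it exists whenever $f(n)\to\infty$.*

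*Proof.* If $\hat n\succ m$, then $\Delta(\hat n,m)\le T(m)$. If $m\succ\hat n$, then $\Delta(\hat n,m)\le T(\hat n)\le2T(m)$. This gives (6).

Indices $i,j$ as described both beat every large $n$, so $T(n)\ge\Delta(i,j)/2$ for large $n$. Hence $\inf T$ is positive or attained, and $\hat n$ exists. Under (4), if $f(n)\to\infty$, every index is beaten only finitely often. Either such $i,j$ exist, or all candidates coincide and $T\equiv0$. □

The next lemma shows that the distance limit cannot cause harmful oversmoothing.

**Lemma 3.2.** *Assume (5). If $i<m$ and $\Delta(i,m)>\Lambda(m-i)h(i)$, then $\Delta(i,m)\le C\,(b(m)+s^*(m))$.*

*Proof.* The triangle inequality gives
$$\Delta(i,m)\le2b(i)+2s^*(m),\qquad h(i)\ge\omega b(i)-2s^*(m).$$
If $s^*(m)\ge\omega b(i)/4$, the first bound suffices. Otherwise $\Delta(i,m)\le3b(i)$ and $h(i)\ge\omega b(i)/2$, so $\Lambda(m-i)<6/\omega$. Then $m-i\le k_0$ for some $k_0=k_0(\Lambda,\omega)$, and $\Delta(i,m)\le3w_2^{k_0}b(m)$. □

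**Theorem 1.** *Let Assumptions 3.1–3.3 hold and, unless $\Lambda\equiv\infty$, also Assumption 3.4. Then $\hat n$ exists almost surely and*
$$\big(\mathbb E\|x-x_{\hat n}^\delta\|^2\big)^{1/2}\le C\,E(n_\#). \tag{7}$$
*If also $E(n_\#)\le c\inf_nE(n)$, the right side may be replaced by $C\inf_nE(n)$.*

*Proof.* Since $\pi_n\to0$, we have $\mu_n\to\infty$. By the Borel–Cantelli lemma, almost surely $f(n)>\mu_n$ for all large $n$. So $\hat n$ exists.

Let $m=n_\#$ and $\Omega_n=\{f(n)\le f(m)\}$. Assumption 3.1 gives $\mathbb P(\Omega_n)\le c\pi_n$ for $|n-m|>\bar n$. Define
$$Z_n=e(n)\quad(n<m),\qquad Z_n=\min\{e(n),\Lambda(n-m)h(m)\}\quad(n>m).$$
Suppose that $n\succ m$. If $\Omega_n$ occurs, then (4) and the triangle inequality give $\Delta(n,m)\le e(m)+Z_n$. If it does not, then $n<m$ and the distance limit is violated, so Lemma 3.2 applies. Therefore
$$T(m)\le e(m)+\sup_{n\ne m}Z_n\mathbf 1_{\Omega_n}+C\,(b(m)+s^*(m)),$$
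and the last term is absent when $\Lambda\equiv\infty$.

Since $h(m)\le e(m)+e(m+1)$, Assumption 3.2 gives $|Z_n|_{2\alpha}\le CW(n)E(m)$. By Hölder's inequality,
$$\mathbb E\sup_{n\neq m}Z_n^2\mathbf 1_{\Omega_n}\le2\bar nc^2E(m)^2+CE(m)^2\sum_{|n-m|>\bar n}W(n)^2\pi_n^{1/\beta}\le CE(m)^2 .$$
Thus $|T(m)|_2\le CE(m)$, and (6) completes the proof. □

*Remark 1.* Taking $\Lambda\equiv\infty$ and $r_-=r_+$ recovers [3, Thm. 1]. Assumptions 3.2 and 3.5 there give our Assumption 3.1, once ties are counted, as the proof there also requires. Their Assumptions 3.3 and 3.4 give our Assumption 3.2. Their Assumption 3.6 bounds the sequence $W(n)\pi_n^{1/(2\beta)}$ in $\ell^1$, whereas we need only $\ell^2$.

The principal gain comes from $\Lambda(k)=k$. If $F$ grows geometrically beyond $n_\#$, the sum over $n>n_\#$ is then bounded for *every* $r_+>0$, however fast the errors grow.

## 4. Discussion and relation to previous work

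**4.1. Sufficient conditions.** The growth conditions of [3, Ass. 4.1, 4.2] and [4] are
$$1<w_1\le\frac{B(n)}{B(n+1)}\le w_2,\qquad 1<w_3\le\frac{S(n+1)}{S(n)}\le w_4. \tag{8}$$
For deterministic $x$ they imply (5) with $\omega=1-1/w_1$. The lower bound involving $w_3$ alone gives
$$|s^*(n)|_2^2\le\sum_{k\le n}S(k)^2\le CS(n)^2,\qquad D(n)\ge(w_3-1)S(n). \tag{9}$$
For spectral methods, such as cut-off or Tikhonov regularization, $S(n)$ depends only on the numbers $\mathbb E\langle\xi,v_k\rangle^2$. So (8) does not restrict the correlations of the noise.

We recall a standard Gaussian estimate; compare [4, Lem. 6.1]. The *effective rank* of a Gaussian element is the trace of its covariance divided by the largest eigenvalue. It is always at least 1.

**Lemma 4.1.** *Let $Z$ be a centered Gaussian element of a Hilbert space, with $\sigma=|Z|_2>0$ and effective rank at least $\rho$. Then $|Z|_q\le\sqrt q\,\sigma$ for $q\ge2$. For every vector $z$ and every $\varepsilon>0$,*
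$$\mathbb P\{\|Z+z\|\le\varepsilon\sigma\}\le\sqrt{\mathrm e}\,(\sqrt\rho\,\varepsilon)^\rho .$$

*Proof.* Let $\sigma=1$. The covariance eigenvalues satisfy $\sum\lambda_k=1$ and $\lambda_k\le1/\rho$. The moment bound is Minkowski's inequality for $\sum\lambda_k\zeta_k^2$, with standard normal $\zeta_k$. Gaussian integration and concavity of the logarithm give
$$\mathbb E\exp\Big(-\frac{\|Z+z\|^2}{2\varepsilon^2}\Big)\le\prod_k\Big(1+\frac{\lambda_k}{\varepsilon^2}\Big)^{-1/2}\le\Big(1+\frac1{\rho\varepsilon^2}\Big)^{-\rho/2}.$$
Now apply Markov's inequality. □

**Corollary 1.** *Let $x$ be deterministic, let the $R_n$ be linear, and assume (8). Let $\xi$ be centered Gaussian, with arbitrary correlations. Let $f(n)=\|L_ny^\delta\|$ for linear maps $L_n$ into a Hilbert space. Suppose that $\phi(n)=\|L_nAx\|$ and $\psi(n)=\delta|L_n\xi|_2$ are positive and finite, and that for some $w>1$,*
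$$\phi(n)\ge w\,\phi(n+1),\qquad \psi(n+1)\ge w\,\psi(n).$$
*Then (7) holds for $\Lambda(k)=k$.*

*Proof.* Here $F^2=\phi^2+\psi^2\to\infty$, so $m=n_\#$ exists. For $n>m$ we have $F(n)\ge F(m)\ge w\phi(n)$, hence $F(n)\le C\psi(n)$. Likewise $F(n)\le C\phi(n)$ for $n<m$. Using these bounds at $m\pm1$, we get
$$\Gamma_n:=F(n)/F(m)\ge w^{|n-m|}/C.$$

Lemma 4.1 gives $\mathbb P\{f(m)>\mu_n\}\le C_q\Gamma_n^{-q/2}$ for every $q\geq2$. For $n>m$ it also gives $\mathbb P\{f(n)\le\mu_n\}\le C\Gamma_n^{-1/2}$. For $n<m-\bar n$, with $\bar n$ large, the event $f(n)\le\mu_n$ forces
$$\delta\|L_n\xi\|\ge\phi(n)-\mu_n\ge F(n)/C.$$
Since $\psi(n)\le F(m)$, its probability is at most $C_q\Gamma_n^{-q}$. Thus Assumption 3.1 holds with $r_+=1/2$ and any $r_-$.

By (2) and (8), $E(n)/E(m)\le\max(w_2,w_4)^{|n-m|}$. With Lemma 4.1 this gives Assumption 3.2 for $\alpha=2$, and it gives Assumption 3.3 for large $r_-$. Assumption 3.4 follows from (2), (8) and (9). □

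For $f=h$ we can also discard Gaussianity, and even all moments above the second. The reason is that (6) may be applied at a random index.

**Theorem 2.** *Let $x$ be deterministic and satisfy (5). Let $0<w_3S(n)\le S(n+1)<\infty$ for all $n$, with $w_3>1$. Suppose that for some $\rho>0$, however small,*
$$\mathbb P\{d(n)<\varepsilon D(n)\}\le c\,\varepsilon^\rho\qquad(n\ge n_0,\ \varepsilon>0). \tag{10}$$
*Take $f=h$ and $\Lambda(k)=k$. Then $\hat n$ exists almost surely and*
$$|e(\hat n)|_2\le C\min_{n\geq1}\big(b(n)+S(n)\big) \tag{11}$$
*in each of the following cases.*

*(a) The first two candidates satisfy $|s^*(2)|_q\le cS(1)$ for some $q>2$.*

*(b) No further moment is assumed, and the candidate $x_0^\delta=0$ is adjoined with the convention $f(0)=h(0)=1$. Here $C$ also depends on a bound $\Gamma\ge\max\{\|x\|,b(1),1/b(1)\}$.*

*Proof.* Denote the minimum in (11) by $\mathcal O$. Let $m\geq1$ be the first index with $S(m)\ge b(m)$. By monotonicity,
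$$\max\{b(m),S(1)\}\le\mathcal O\le2S(m).$$
Call $n\ge1$ *good* if $s^*(n+1)\le\omega b(n)/4$. The good indices form an initial segment, and each of them satisfies
$$e(n)\le2b(n),\qquad \omega b(n)/2\le h(n)\le3b(n). \tag{12}$$
Let $M$ be the largest good index not exceeding $m$. If there is none, put $M=1$ in case (a) and $M=0$ in case (b). Set $Y=b(M)+s^*(2)$ in case (a), and $Y=b(M\vee1)$ in case (b). In every case,
$$e(M)+h(M)\le CY .$$

*Step 1: moments of $Y$ and $m-M$.* For $2\le k<m$,
$$S(m-k+1)\le w_3^{2-k}S(m-1)\le w_3^{2-k}w_2b(m).$$
If $M<m-k$, then $m-k$ is not good. Chebyshev's inequality and (9) therefore give
$$\mathbb P\{M<m-k\}\le Cw_3^{-2k}\big(b(m)/b(m-k)\big)^2 .$$
In particular, every moment of $m-M$ is bounded. Choose $q>2$ with $w_2^{q-2}<w_3^2$, decreasing the given $q$ in case (a) if necessary. Then
$$\mathbb E\,b(M\vee1)^q\le Cb(m)^q+C\sum_{k=2}^{m-1}b(m-k)^q\,\mathbb P\{M<m-k\}
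\le Cb(m)^q\sum_{k\ge0}\big(w_2^{q-2}w_3^{-2}\big)^k .$$
Hence $|Y|_q\le C\mathcal O$.

*Step 2: earlier indices.* Let $1\le i<M$ and $i\succ M$. Both indices are good. If $h(i)\le h(M)$, then (12) gives
$$\Delta(i,M)\le4b(i)\le8h(M)/\omega\le CY.$$
Otherwise the distance limit is violated, and Lemma 3.2 gives $\Delta(i,M)\le CY$.

In case (b) we must also consider $0\succ M\ge1$. Here $\Delta(0,M)\le\|x\|+2b(M)\le3\Gamma$. By (4), either $h(M)\ge1$ or $M<3\Gamma$. Both alternatives imply $Y\ge1/C$, so again $\Delta(0,M)\le CY$.

*Step 3: later indices.* Let $N=\sup\{k\ge0:h(m+k)<h(M)\}$. If $n>M$ and $n\succ M$, then $n\le m+N$, and (4) gives
$$\Delta(M,n)\le(m-M+N)\,h(M).$$
Since $d(m+k)\le h(m+k)+2b(m)$, the event $h(m+k)<h(M)$ implies $d(m+k)<CY$. By (9), $D(m+k)\ge w_3^k\mathcal O/C$. For $k\ge n_0$, the probability of this event is thus at most
$$\mathbb P\{Y>w_3^{k/2}\mathcal O\}+\mathbb P\{d(m+k)<Cw_3^{k/2}\mathcal O\}\le C\big(w_3^{-k}+w_3^{-\rho k/2}\big).$$
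So every moment of $N$ is bounded. The Borel–Cantelli lemma, applied to the second probability, shows that $d(n)\to\infty$ almost surely. Hence $h(n)\to\infty$ and $\hat n$ exists.

Now (6), applied at $M$, gives $e(\hat n)\le CY(1+m-M+N)$. Since $q>2$, Hölder's inequality proves (11). □

*Remark 2.* Under (2), the right side of (11) is at most $C\min_nE(n)$. For linear methods satisfying (8), Lemma 4.1 verifies (10) and (a) for every centered Gaussian noise. The oracle constant then depends only on $w_1,\dots,w_4$, and the rule uses none of them.

Plain minimization cannot achieve this. Let $\mathcal G_\rho$ be the law on $\mathbb R$ with density proportional to $|t|^{\rho-1}\exp(-\rho t^2/2)$. It is centered with variance 1, and $\mathcal G_1$ is standard normal.

**Proposition 1.** *For each $\rho>0$ there is a problem satisfying (8) and the hypotheses of Theorem 2(a), with Gaussian noise if $\rho=1$, for which the minimizer $n_*$ of $h$ has $\mathbb E\,e(n_*)^\rho=\infty$ for every $\delta>0$.*

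*Proof.* In Example 1 take $t_k=k^{-2}$ and $l(n)=2^n$ for $n\ge1$. With independent $\zeta_n\sim\mathcal G_\rho$, let
$$x=\sum_{n\ge0}2^{-n}u_n',\qquad \xi=\sum_{n\ge0}2^n\zeta_nAu_n''.$$
Then $b(n)^2=\frac43 4^{-n}$, $S(n)^2=\delta^2(4^n-1)/3$ and $d(n)/D(n)=|\zeta_n|$, so the hypotheses hold.

The variables $h(n)^2=4^{-n}+\delta^24^n\zeta_n^2$ are positive and tend to infinity almost surely. Choose $\tau>0$ such that $\{\inf_k h(k)>\tau\}$ and $\{|\zeta_0|>\tau\}$ each have probability at least $3/4$. By independence, the event
$$h(n)\le\tau,\qquad|\zeta_{n-1}|>\tau,\qquad h(k)>\tau\ \text{ for all }k\ne n$$
has probability at least $\frac12\mathbb P\{h(n)\le\tau\}\ge c_\delta2^{-n\rho}$ for large $n$, with $c_\delta>0$. On this event $n_*=n$ and $e(n)\ge\delta\tau2^{n-1}$. Summing over these disjoint events proves the claim. □

**4.2. Relation to previous work.** Suppose that $E\asymp F$ and that $\mathbb P\{f(n)\le\varepsilon F(n)\}$ has exact order $\varepsilon^\rho$. In the notation of [3], Assumption 3.2 there forces $r\le\rho/2$, and Assumption 3.6 forces $r>2\beta$. This is the restriction $\rho>4$ mentioned in the introduction.

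Bauer and Reiß [4, Thm. 3.4] treat spectral cut-off with independent Gaussian coefficients and increments of effective rank at least $\rho$. For quasi-optimality they bound the moments of order
$$p<\rho\min\Big\{\frac{\log w_1}{\log w_2},\frac{\log w_3}{\log w_4}\Big\}.$$
Theorem 3 below gives all $p<\rho$ for the same rule, without Gaussianity or independent coefficients. For a new rule it gives a strictly larger range, which is optimal.

In the statistical setting, Bauer and Kindermann [2] treat Gaussian white noise. Kindermann, Pereverzyev and Pilipenko [9] verify the noise condition of [8] almost surely for mildly ill-posed problems, assuming independent coefficients with moments of all orders. Jahn [7] proves convergence in probability of a modified heuristic discrepancy principle under general white noise, and shows that it can fail in mean square. His convergence theorem needs no regularity of the bias. Theorem 2 does need (5), a condition of the kind used in [2, 3, 8], but it gives a mean-square oracle inequality without whiteness or independence.

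Distrust of the global minimizer is an established idea. Hämarik, Palm and Raus [6] end the search once the functional has climbed too far. Raus and Hämarik [11] select among local minimizers of $h$ by comparing areas, and rule (A) below is related in spirit to theirs. The functional (3) is Birgé's [5]. Our lower bound uses two hypotheses with unequal risks, a device going back to Lepskii [10]. Our contribution lies in the particular comparisons, their analysis, and the critical exponent.

## 5. Peak principle

For a random solution, (5) need not hold pathwise. A small increment may then be an accident of the noise or of the solution, and a comparison has to weigh these two possibilities.

**5.1. Bayesian framework.** Fix $\rho_-,\rho_+>0$.

**Assumption 5.1.** The $R_n$ are linear, $x$ and $\xi$ are centered, and (8) holds. For all $n$, $q\ge2$ and $\varepsilon>0$,
$$|e(n)|_q\le c\,q\,E(n),\qquad\mathbb P\{h(n)\le\varepsilon B(n)\}\le c\,\varepsilon^{\rho_-},\qquad\mathbb P\{h(n)\le\varepsilon S(n)\}\le c\,\varepsilon^{\rho_+}.$$

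For Gaussian laws satisfying (8), one may take for $\rho_-$ and $\rho_+$ lower bounds on the effective ranks of the signal and noise parts of $x_{n+1}^\delta-x_n^\delta$. To see this, apply Lemma 4.1 to one part conditionally on the other, and use (9) and $|x_{n+1}-x_n|_2\ge(1-1/w_1)B(n)$. In particular, $\rho_\pm=1$ is always admissible.

Put $\theta_i=\log w_i$ and
$$\lambda_-=\frac{\theta_4}{\theta_1+\theta_4},\qquad\lambda_+=\frac{\theta_2}{\theta_2+\theta_3},\qquad\kappa=\sqrt{\frac{\lambda_+\rho_-}{\lambda_-\rho_+}} .$$
The critical exponent will be
$$p_*=\sqrt{\frac{\rho_-\rho_+}{\lambda_-\lambda_+}}=\sqrt{\rho_-\rho_+\Big(1+\frac{\log w_1}{\log w_4}\Big)\Big(1+\frac{\log w_3}{\log w_2}\Big)}. \tag{13}$$

Almost surely all $h(n)$ are positive. For $i<n$, let $j$ be the first maximizer of $h$ on $\{i,\dots,n\}$, and let $H=h(j)$. The two flanks of this peak have heights and widths
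$$a_-=\log\frac H{h(i)},\quad k_-=j-i,\qquad a_+=\log\frac H{h(n)},\quad k_+=n-j.$$
We consider three comparisons. In each, $n\succ i$ exactly when the stated inequality holds.

- **(Q)** Quasi-optimality: $a_+>a_-$, that is, $h(n)<h(i)$.
- **(A)** Area comparison: $a_+k_+>a_-k_-$.
- **(P)** Peak principle: $\min\{a_+,\theta_2k_+\}>\kappa\min\{a_-,\theta_4k_-\}$.

Rules (Q) and (A) have no tuning parameters. Rule (P) uses $w_1,\dots,w_4$ and $\rho_\pm$, but neither the noise level nor the size of the solution.

**5.2. Analysis.** Let $m$ be the first index with $S(m)\ge B(m)$. By (2) and (8),
$$B(m)\le S(m)\le w_4\min_nE(n), \tag{14}$$
and $S(m)\le w_2w_4B(m)$ if $m>1$.

Fix $n\ne m$. Let $\varphi=S$ if $n>m$, and $\varphi=B$ if $n<m$. Let $I$ be the integer interval with endpoints $m$ and $n$, and put
$$H=\max_{k\in I}h(k),\qquad U=\max_{k\in I}\frac{h(k)}{\varphi(k)},\qquad V=\frac{\varphi(n)}{h(n)},$$
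$$K=\log\frac{H}{U\varphi(m)},\qquad L=\log(UV)\ge0.$$
Here $K$ measures the loss if $n$ beats $m$, and $L$ measures how unusual the data are.

**Lemma 5.1.** *Let Assumption 5.1 hold. Suppose that $n\succ m$ implies $K\le\chi_\pm L$, with constants $\chi_\pm>0$ and the sign of $n-m$. Then $m$ is almost surely beaten only finitely often, and*
$$|T(m)|_p\le C_p\min_nE(n)\qquad\text{for }0<p<\min\{\rho_-/\chi_-,\ \rho_+/\chi_+\}.$$

*Proof.* Write $k=|n-m|$ and $w=\min(w_1,w_3)$, and drop the signs. For $j\in I$ we have $E(j)+E(j+1)\le C\varphi(j)$. Hence $|U|_q\le C_q(k+1)$ for every $q$. Also $|V|_q\le C_q$ for $q<\rho$.

If $n\succ m$, then
$$\varphi(m)w^k/V\le h(n)\le H\le\varphi(m)\,U(UV)^\chi .$$
In particular $(UV)^{1+\chi}\ge w^k$. By Markov's inequality the probabilities of these events are summable, which proves the first claim.

Since $\Delta(m,n)\le kH$, the same inequalities give, for every $\eta>0$,
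$$\Delta(m,n)\mathbf 1_{\{n\succ m\}}\le\varphi(m)\,k\,w^{-\eta k}\,U\,(UV)^{\chi+\eta(1+\chi)} .$$
Choose $\eta$ with $p(\chi+\eta(1+\chi))<\rho$. By Hölder's inequality, the $p$-th moment of the right side is at most $C\varphi(m)^pk^Cw^{-p\eta k}$. Sum over $n$ and use (14). □

**Theorem 3.** *Let Assumption 5.1 hold. For each of the three comparisons, $\hat n$ exists almost surely, and*
$$|e(\hat n)|_p\le C_p\min_nE(n)$$
*for $p>0$ in the following ranges:*

- *for* (Q), $\ p<\min\{\rho_-,\rho_+\}$;
- *for* (A), $\ p<2\min\{\rho_-\sqrt{\theta_1/\theta_2},\ \rho_+\sqrt{\theta_3/\theta_4}\}$;
- *for* (P), $\ p<p_*$.

*Proof.* We have $h(m)\le U\varphi(m)$ and $H\le U\varphi(j)$, where $j$ is the position of the peak. With (8) this gives
$$K\le\min\{a_-,\theta_4k_-\},\qquad a_++\theta_3k_+\le L\qquad(n>m), \tag{15}$$
$$K\le\min\{a_+,\theta_2k_+\},\qquad a_-+\theta_1k_-\le L\qquad(n<m). \tag{16}$$

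Let $n>m$ and $n\succ m$. For (Q) we get $K\le a_-\le a_+\le L$, so $\chi_+=1$.

For (A), either $K\le0$ or
$$K^2\le\theta_4a_-k_-\le\theta_4a_+k_+\le\frac{\theta_4}{4\theta_3}L^2 .$$
So $\chi_+=\frac12\sqrt{\theta_4/\theta_3}$.

For (P), bound the minimum by a convex combination and use $(1-\lambda_+)\theta_2=\lambda_+\theta_3$:
$$\kappa K\le\min\{a_+,\theta_2k_+\}\le\lambda_+(a_++\theta_3k_+)\le\lambda_+L .$$
So $\chi_+=\lambda_+/\kappa$.

If $n<m$ and $n\succ m$, the defining inequalities are reversed and no longer strict. The same calculations with (16) give $\chi_-=1$, $\chi_-=\frac12\sqrt{\theta_2/\theta_1}$ and $\chi_-=\kappa\lambda_-$, respectively. For (P), both ratios $\rho_\pm/\chi_\pm$ equal $p_*$.

The argument for later indices applies equally with $m+1$ in place of $m$. Thus $m$ and $m+1$ are almost surely beaten only finitely often, and $\Delta(m,m+1)>0$. Lemmas 3.1 and 5.1, with (14), finish the proof. □

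The restriction $p<\rho_+$ for (Q) is sharp: multiply $x$ in Proposition 1 by an independent random sign. The range for (P) is sharp among all estimators.

**Theorem 4.** *Consider spectral cut-off with all blocks of dimension at least an integer $N_0\ge\max\{2,\rho_-,\rho_+\}$, and with $\sum_{n\geq1}t_{l(n)}^2w_4^{2n}<\infty$. If $c$ is large enough and $p>p_*$, then every measurable estimator $\hat x=\hat x(y^\delta)$ satisfies*
$$\sup\frac{|x-\hat x|_p}{\min_nE(n)}=\infty,$$
*where the supremum is over the laws satisfying Assumption 5.1. For $\rho_\pm=1$, Gaussian laws suffice.*

The conditions on the operator hold, for example, for $t_k=k^{-\mu}$ and $l(n)=N_02^n$, $n\geq1$, when $2^\mu>w_4$.

*Proof.* Let $0<\varepsilon,\tau\le1/4$, and let $J$ be a large integer. We construct two models that can produce the same data. In the first, block $J$ is mostly noise. In the second, it is mostly signal.

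*Step 1: the models.* Define positive sequences $\mathsf B(n),\mathsf S(n)$, $n\geq1$, by
$$\Big(\frac{\mathsf B(n)}{\mathsf B(n+1)},\frac{\mathsf S(n+1)}{\mathsf S(n)}\Big)=\begin{cases}(w_1,w_4),&n<J,\\(w_2,w_3),&n\ge J.\end{cases}$$
For $n\ge1$ put $\gamma_n^2=\mathsf B(n)^2-\mathsf B(n+1)^2$ and $\sigma_n^2=\mathsf S(n+1)^2-\mathsf S(n)^2$. Put $\gamma_0=0$ and $\sigma_0=\mathsf S(1)$. Normalize the sequences by $\gamma_J=\sigma_J=1$.

Take independent $\zeta_1\sim\mathcal G_{\rho_-}$, $\zeta_2\sim\mathcal G_{\rho_+}$, $\zeta_3$ and $\zeta_4$. The last two are centered isotropic Gaussian vectors in the same $N_0$-dimensional subspace of block $J$, with $|\zeta_3|_2=|\zeta_4|_2=1$. Set
$$X=\zeta_1\sum_{n\ne J}\gamma_nu_n'+\zeta_3,\qquad\Xi=\zeta_2\sum_{n\ne J}\sigma_nAu_n''+A\zeta_4 .$$
Both series converge. Model I is $(x,\delta\xi)=(\varepsilon X,\Xi)$, and Model II is $(x,\delta\xi)=(X,\tau\Xi)$.

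The pair $(B,S)$ equals $(\varepsilon\mathsf B,\mathsf S)$ in Model I and $(\mathsf B,\tau\mathsf S)$ in Model II, so (8) holds. In both models $e(n)\le E(n)\sum_{i=1}^4\|\zeta_i\|$, and for $n\ne J$,
$$h(n)\ge C^{-1}\max\{B(n)|\zeta_1|,\ S(n)|\zeta_2|\}.$$
For $n=J$, Lemma 4.1 applies with effective rank $N_0$. Thus Assumption 5.1 holds with $c$ independent of $\varepsilon,\tau,J$.

*Step 2: the oracle errors.* In Model I take $n=J-\lceil\log(1/\varepsilon)/(\theta_1+\theta_4)\rceil$, with $J$ so large that $n\ge1$. In Model II take $n=J+\lceil\log(1/\tau)/(\theta_2+\theta_3)\rceil$. This gives
$$\min_nE_{\rm I}(n)\le C\varepsilon^{\lambda_-},\qquad\min_nE_{\rm II}(n)\le C\tau^{\lambda_+}. \tag{17}$$

*Step 3: common data.* In both models the data are the same function of a vector $z=(z_1,z_2,z_3)$, where
$$z=(\varepsilon\zeta_1,\ \zeta_2,\ \varepsilon\zeta_3+\zeta_4)\ \text{ in I},\qquad z=(\zeta_1,\ \tau\zeta_2,\ \zeta_3+\tau\zeta_4)\ \text{ in II}.$$
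Let $\nu$ be the probability measure on
$$\{|z_1|\le\varepsilon,\ |z_2|\le\tau,\ 1\le\|z_3\|\le2\}$$
whose density is a constant multiple of $\varepsilon^{-\rho_-}\tau^{-\rho_+}|z_1|^{\rho_--1}|z_2|^{\rho_+-1}$. That constant does not depend on $\varepsilon$ or $\tau$. Comparing densities gives
$$\mathbb P_{\rm I}\{z\in\cdot\,,\ \|\zeta_3\|\le1\}\ge C^{-1}\tau^{\rho_+}\nu,\qquad\mathbb P_{\rm II}\{z\in\cdot\,,\ \|\zeta_4\|\le1\}\ge C^{-1}\varepsilon^{\rho_-}\nu .$$

Let $\Pi$ be the projection onto block $J$. On the two events above, with $z$ in the support of $\nu$, we have $\|\Pi x\|\le1/4$ in Model I and $\|\Pi x\|\ge3/4$ in Model II. One of the sets $\{\|\Pi\hat x\|\ge1/2\}$ and $\{\|\Pi\hat x\|<1/2\}$ has $\nu$-measure at least $1/2$. In the first case the risk $|x-\hat x|_p$ is at least $\tau^{\rho_+/p}/C$ in Model I. In the second it is at least $\varepsilon^{\rho_-/p}/C$ in Model II.

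By (17), the supremum in the theorem is at least
$$C^{-1}\min\big\{\tau^{\rho_+/p}\varepsilon^{-\lambda_-},\ \varepsilon^{\rho_-/p}\tau^{-\lambda_+}\big\}.$$
Since $p>p_*$, there is $g$ with $\rho_-/(p\lambda_+)<g<p\lambda_-/\rho_+$. With $\tau=\varepsilon^g$, both terms tend to infinity as $\varepsilon\to0$. □

*Remark 3.* For the class of all centered Gaussian priors and noises satisfying (8), the critical exponent is (13) with $\rho_\pm=1$. If $w_1=w_2\ne w_3=w_4$, then $p_*>2$, so the peak principle is order optimal in mean square whatever the correlations are. If $w_1=w_3=2$ and $w_2=w_4=4$, then $p_*=3/2$, and for the operators of Theorem 4 no estimator has this property.

*Remark 4.* Assumption 3.4 cannot be dropped from Theorem 1. Under Assumption 5.1 with $f=h$ we have $F\asymp E\asymp\max(B,S)$. If $\rho_->4\beta$, Assumptions 3.1–3.3 therefore hold with $r_\pm=\rho_\pm/2$ and $\Lambda(k)=k$. Yet $p_*<2$ when $\rho_+$ is small enough.

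## Conclusion

The concentration that [3] demands of the noise is a feature of plain minimization. For solutions with regular bias, a distance limit turns the exponential cost of a late minimizer into a linear one, and any positive small-ball exponent suffices.

For random solutions there is an obstruction that no method can avoid. Under Assumption 5.1, a uniform mean-square oracle inequality is attainable if $p_*>2$, and in general impossible if $p_*<2$. We have not settled the endpoint $p=p_*$, and the rule that reaches the whole range $p<p_*$ uses the constants describing the class.
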